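# A Short Proof of the Pools vs. Stages Tradeoff in Competitive Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In group testing, $d$ defectives among $n$ elements must be found by asking whether chosen subsets, called pools, contain a defective. Damaschke and Sheikh Muhammad proved a lower bound on the worst-case number of stages of parallel tests for strategies that do not know $d$, are always correct, and never use more than $f(d)\log n$ pools. For $f(d)=O(d)$ their bound is $\Omega(\log d/\log\log d)$. We give a short proof of the whole tradeoff, deterministic and randomized. It counts ordered tuples and needs neither an adversary nor approximations. For $f(d)=O(d)$ and $n$ polynomial in $d$, which is enough for the worst-case bound, we give a second proof of a few lines that does not count outcomes at all. It applies to every input, hence also to the expected number of stages. Finally, a deterministic strategy with $O(d\log n)$ pools and $O(\log d/\log\log d)$ stages shows that the bound is tight, contrary to a conjecture of the same authors.

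**Keywords:** competitive group testing, multistage group testing, combinatorial search, lower bound.

**AMS subject classification:** 68Q17 Computational difficulty of problems, 68Q32 Computational learning theory, 68W20 Randomized algorithms.

## 1 Background

In *group testing*, a set $X$ of $n\ge 2$ elements contains a hidden set $D$ of $d$ *defectives*. A searcher learns about $D$ by testing subsets of $X$, called *pools*. A pool is *positive* if it meets $D$, and *negative* otherwise. The tests are arranged in *stages*, and the pools of a stage may depend only on the answers from earlier stages. See [7] for the theory and its applications. Logarithms have base 2.

Distinguishing all sets of size $d$ takes at least $d\log(n/d)$ pools. If $d$ is known, this order is attained in two stages [6]. If $d$ is unknown, it is attained by sequential strategies, called *competitive*; see [8]. Damaschke and Sheikh Muhammad [3] asked whether few pools and few stages are compatible when $d$ is unknown. With randomization and a small failure probability they are [3, 4]. For strategies with strict guarantees they are not: the main theorem of [3] is a tradeoff which implies that $O(d\log n)$ pools require $\Omega(\log d/\log\log d)$ stages. This tradeoff is our subject.

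The proof in [3], the only one we know of, constructs an adversary. In every stage she selects a popular response vector, forms a response hypergraph, and reveals a hitting set. The number of undecided elements is estimated through binomial coefficients, and lower-order terms are dropped as $n$ grows. A further argument on a game tree covers randomized strategies.

We retain two ideas from [3]. The searcher's budget is limited by any small set that explains the answers so far, and $m$ pools have at most $2^m$ outcomes. Bshouty and Haddad-Zaknoon [1, Lemma 7] use a related count of subsets, without stages, for the problem of estimating $d$. Our simplification is to count ordered tuples with repetition and to apply the count to an extremal quantity. This gives an exact inequality that telescopes.

The last step of our second proof is the known observation that every defective needs a positive pool of its own; see De Bonis [5, Lemma 1]. In a different model, Chakrabarty, Dudeja and Saulpic [2] show that $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to learn a partition with an unknown number of parts deterministically, by a nearly optimal number of pair queries.

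## 2 Types of Strategies and our Results

An *input* is a nonempty set $D\subseteq X$ of defectives. All our strategies output $D$ correctly and obey their bound on the pools, whatever their random choices are. In the notation of [3], such a strategy has type GS-GQ-C if its number of stages is a guaranteed bound, and ES-GQ-C if it is an expectation. Deterministic strategies belong to the first type.

For a monotone increasing function $f$ with $f(k)\ge k$, let $s(d)$ be the least $s$ such that $s$ iterations of
$$k\mapsto k+s\,f(k),$$
started at $k=1$, reach a value of at least $d$. We show the following.

- A GS-GQ-C strategy with at most $f(d)\log n$ pools needs $s(d)$ stages, for every $d$ and all sufficiently large $n$. This is the full tradeoff, namely Theorems 4 and 8 and Corollaries 5 and 6 of [3]. Its proof is contained in Section 3.
- With $O(d\log n)$ pools and $n$ polynomial in $d$, *every* run on *every* input takes $\Omega(\log d/\log\log d)$ stages (Section 4). This reproves the worst-case bound by a different argument. It also extends that bound to ES-GQ-C strategies, a case left open in [3].
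- There is a deterministic strategy with $O(d\log n)$ pools and $O(\log d/\log\log d)$ stages (Section 5). Hence the bound cannot be raised to $\Omega(\log d)$, as was conjectured in [3]. The lower bounds do not depend on this section.

## 3 A Lower Bound for Adaptivity by Counting Tuples

The idea is as follows. An element remains a candidate until a negative pool clears it. There are $n$ candidates at the start, and only the defectives may remain at the end. Adding candidates to a small input changes neither the past answers nor the next stage, and that stage is small because the input was small. A small stage has few outcomes, so it cannot clear many candidates for all the enlarged inputs.

Fix $n$ and a deterministic strategy. Suppose it uses at most $q(k)$ pools on every input with at most $k$ defectives. Once it has stopped, we let it continue with empty stages.

**Definition 1** *The* history *of $D$ after $i$ stages consists of the pools of these stages and their answers. The* candidate set *$C_i(D)$ consists of the elements that lie in no negative pool of this history. Let $c_i(k)$ be the maximum of $|C_i(D)|$ over all inputs with $|D|\le k$.*

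Note that $D\subseteq C_i(D)$ and $c_0(k)=n$.

**Lemma 2** *If an input $D'$ meets every positive pool and no negative pool in the history of $D$ after $i$ stages, then it has the same history, and the strategy takes the same next step on both inputs. This holds in particular if $D\subseteq D'\subseteq C_i(D)$.*

*Proof.* By induction on the stages: equal histories lead to equal pools, and by assumption these receive equal answers. $\diamond$

**Lemma 3** *For all integers $i\ge0$ and $k,h\ge1$,*
$$c_i(k)^h\le 2^{q(k)}\,c_{i+1}(k+h)^h .$$

*Proof.* Choose $D$ with $|D|\le k$ and $|C_i(D)|=c_i(k)$. For each of the $c_i(k)^h$ tuples $z\in C_i(D)^h$, let $D_z$ be $D$ together with the entries of $z$. By Lemma 2, all $D_z$ share with $D$ the history after $i$ stages and the pools of stage $i+1$. There are at most $q(k)$ such pools, so at most $2^{q(k)}$ different sets occur as $C_{i+1}(D_z)$. Each of these sets has at most $c_{i+1}(k+h)$ elements, and every tuple $z$ lies in the $h$th Cartesian power of one of them. $\diamond$

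**Theorem 4** *Let $1\le k_0<\dots<k_r\le d<n$ be integers. If the strategy stops within $r$ stages on all inputs with exactly $d$ defectives, then*
$$\log\frac nd\ \le\ \sum_{i=0}^{r-1}\frac{q(k_i)}{k_{i+1}-k_i}.$$

*Proof.* We have $c_r(k_r)\le d$. Otherwise $|D|\le d<|C_r(D)|$ for some $D$, and there is a set $D'$ of size $d$ with $D\subseteq D'\subsetneq C_r(D)$. By Lemma 2, the strategy would stop with the same output on the distinct inputs $D'$ and $C_r(D)$.

Lemma 3 with $h=k_{i+1}-k_i$ says that $\log c_i(k_i)-\log c_{i+1}(k_{i+1})$ is at most the $i$th term of the sum. Add these inequalities and use $c_0(k_0)=n$. $\diamond$

The tradeoff follows by making the terms equal. In [3], $s\,f(k)$ is a number of defectives, so we first take $f$ to be integer-valued. Rounding is treated at the end of this section.

**Theorem 5** *Let $f$ be monotone increasing with $f(k)\ge k$. For every $d$ and all sufficiently large $n$, a deterministic strategy that uses at most $f(k)\log n$ pools on inputs with $k$ defectives, for all $k$, needs at least $s(d)$ stages on some input with exactly $d$ defectives.*

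*Proof.* One stage is always needed, so let $r=s(d)-1\ge1$ and suppose that $r$ stages suffice. Put $k_0=1$ and $k_{i+1}=k_i+rf(k_i)$. The $r$ ratios $f(k_i)/(k_{i+1}-k_i)$ all equal $1/r$, and $k_r<d$ by the minimality of $s(d)$. Now raise $k_r$ to $d$. The sum of the ratios drops to some $\sigma<1$ that depends only on $f$ and $d$. Theorem 4 gives $\log(n/d)\le\sigma\log n$, which is false for $n>d^{1/(1-\sigma)}$. $\diamond$

**Corollary 6** *In the worst case, a deterministic strategy with $O(d\log n)$ pools needs $\Omega(\log d/\log\log d)$ stages. For no monotone $f$ do $f(d)\log n$ pools allow a constant number of stages.*

*Proof.* For $f(k)=ck$ with an integer $c\ge1$, the number $s=s(d)$ satisfies $(1+cs)^s\ge d$, which gives the first claim. For the second, enlarge $f$ so that it is integer-valued and $f(k)\ge k$. For each fixed $s$, the $s$th iterate is a finite number independent of $d$. Hence $s(d)$ is unbounded. $\diamond$

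**Theorem 7** *Theorem 5 and Corollary 6 also hold for GS-GQ-C strategies.*

*Proof.* Fixing the random choices gives a correct deterministic strategy with the same bounds. $\diamond$

**Rounding.** These results remain true for a real-valued $f$ on $[1,\infty)$; only the choice of the $k_i$ changes. Lemma 3 also holds for $i=k=0$ if we set $c_0(0)=n$ and $q(0)=q(1)$: take $D=\emptyset$, and note that the first stage is the same for all inputs. So Theorem 4 allows $k_0=0$.

Let $x_0=1$ and $x_{i+1}=x_i+rf(x_i)$, so that $x_r<d$. Put $k_0=0$, $k_r=d$, and $k_i=\lfloor x_i\rfloor$ in between. The integers $h_i=k_{i+1}-k_i$ are positive and nondecreasing, since $h_0\ge1$ and $h_i>rf(x_i)-1\ge k_i-1\ge h_{i-1}-1$ for $0<i<r$. The numbers $e_i=h_i-rf(x_i)$ have positive partial sums $e_0+\dots+e_{i-1}=k_i-x_i+1$. Summation by parts therefore gives $\sum_i e_i/h_i>0$, that is, $\sigma:=\sum_i f(x_i)/h_i<1$. Since $q(k_i)\le f(x_i)\log n$, we conclude as before.

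## 4 The Case of $O(d\log n)$ Pools without Counting Outcomes

For the most important budget there is an even shorter route, which uses only Lemma 2. Instead of enlarging the input we shrink it, because one defective from each positive pool already explains all the answers.

**Theorem 8** *Let $c\ge1$. Suppose that a strategy, possibly randomized, is always correct and never uses more than $ck\log n$ pools on an input with $k$ defectives. If a run on an input with $d$ defectives takes $r$ stages, then $d\le(c\log n)^r$.*

*Proof.* Fix the random choices and the input $D$. Let $W_i$ be a smallest nonempty subset of $D$ that meets all positive pools of the first $i$ stages. Thus $|W_0|=1$. By Lemma 2, the first $i+1$ stages use the same pools on $W_i$ as on $D$, so they have at most $c|W_i|\log n$ pools in total. Picking one defective from each positive pool, or any one defective if no pool is positive, shows that $|W_{i+1}|\le c|W_i|\log n$. Finally, the strategy gives the same output on $W_r$ and on $D$, hence $W_r=D$. $\diamond$

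Taking $n=d^2$ proves the worst-case bound $\Omega(\log d/\log\log d)$ at once. More precisely:

**Corollary 9** *Consider a strategy as in Theorem 8, with $c$ fixed.*

*(i) If $d\le n\le d^a$ for a constant $a$, then every run on every input with $d$ defectives takes $\Omega(\log d/\log\log d)$ stages. In particular, so does the expected number of stages.*

*(ii) For every $n\ge d$, some run on some input with $d$ defectives takes $\Omega(\log d/\log\log d)$ stages.*

*Proof.* Part (i) follows from $d\le(ca\log d)^r$. For (ii) it remains to consider $n>d^2$. Fix the random choices, suppose that $r$ stages suffice, and let $t=\lfloor d^{1/r}\rfloor$. If $t\ge2$, then Theorem 4 with $k_i=t^i$ gives $\frac12\log n\le cr\log n/(t-1)$. So $t\le2cr+1$ in any case, and $d<(2cr+2)^r$. $\diamond$

## 5 A Matching Deterministic Strategy

Theorem 4 suggests how the searcher should proceed. A few stages should either multiply her lower bound on $d$ by about $L$, or divide the number of candidates by $n^{1/L}$. We use the pooling designs that underlie the two-stage strategy of De Bonis, Gasieniec and Vaccaro [6], and we include the standard existence proof.

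**Lemma 10** *For integers $h\ge1$ and $N\ge4h$, there are $O(h\log(N/h))$ pools on $N$ elements such that, whenever at most $h$ elements are defective, fewer than $2h$ elements lie in no negative pool.*

*Proof.* Form a pool by including each element independently with probability $1/(2h)$. For disjoint sets $A,B$ of size $h$, the pool misses $A$ and meets $B$ with probability at least $\frac12(1-e^{-1/2})>\frac16$. There are at most $(eN/h)^{2h}$ such pairs. By the union bound, some $O(h\log(N/h))$ pools include a suitable one for every pair.

If $2h$ elements lay in no negative pool, we could choose $A$ and $B$ among such elements, with all defectives in $A$. The pool for this pair would be negative and meet $B$, a contradiction. $\diamond$

The searcher maintains a set $V\supseteq D$. For positive integers $h,w$, an *$(h,w)$-filter* is the following single stage with $O(h\log(4w))$ pools. Split $V$ as evenly as possible into $4hw$ blocks, some possibly empty, and apply Lemma 10 with the blocks as elements. If at least $2h$ blocks lie in no negative pool, the filter *overflows*, which proves $d>h$. Otherwise replace $V$ by the union of these blocks, whose size is at most
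$$2h\left(\frac{|V|}{4hw}+1\right)\le\max\left\{\frac{|V|}{w},\,4h\right\}.$$

**Theorem 11** *There is a deterministic strategy that, without knowing $d$, finds the defectives using $O(d\log n)$ pools in $O(\log d/\log\log d)$ stages. For bounded $d$, the number of stages is bounded.*

*Proof.* Start with $V=X$, $k=1$, $L=2$, and repeat the following phase.

1. Apply a $(2k,n)$-filter. If it does not overflow, then $|V|\le8k$; test $V$ individually and stop.
2. Apply an $(Lk,\lceil n^{1/L}\rceil)$-filter. If it overflows, set $k:=Lk$ and then $L:=L+1$. If it does not overflow and $|V|\le4Lk$, test $V$ individually and stop. In the remaining case set $k:=2k$.

Every increase of $k$ is justified by an overflow, so $k\le d$ throughout. Since $k$ at least doubles from phase to phase, the strategy stops, and its output is correct. Let $g$ be the total number of overflows in step 2. Then $(g+1)!\le d$, and at all times $L\le g+2=O(\log n)$.

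A phase uses $O(k\log n+Lk)=O(k\log n)$ pools. As $k$ grows geometrically, the total is $O(d\log n)$.

A nonfinal phase without an overflow in step 2 divides $|V|$ by at least $n^{1/(g+2)}$ and leaves $|V|>1$. There are therefore at most $g+1$ such phases. Altogether we have at most $2g+2$ phases and $4g+5$ stages, and $(g+1)!\le d$ gives the asserted bound. $\diamond$

## 6 Some Discussion

For GS-GQ-C strategies with $O(d\log n)$ pools, the optimal number of stages is thus $\Theta(\log d/\log\log d)$.

The two lower-bound arguments have different ranges. Theorem 8 holds for every input but loses a factor $\log n$ per stage, so it says little when $n$ is huge compared to $d$, and it does not give the general tradeoff. Lemma 3 avoids this loss, at the price of speaking only about the worst input.

We have not treated always-correct strategies whose number of pools is bounded only in expectation, nor the expected number of stages for general $f$. We also leave open whether Theorem 11 can be achieved with $O(d\log(n/d))$ pools when $d$ is close to $n$, or with explicit pooling designs.
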